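\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\corr}{\mathbf{corr}}
\newcommand{\vote}{\mathit{vote}}
\newcommand{\map}{\mathit{map}}

\title{Popularity in the generalized Hospital Residents setting:\\ a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Laminar Classified Stable Matching problem with upper quotas only (LCSM$^+$), residents and hospitals rank each other strictly, and each hospital limits its intake from every class in a laminar family. Nasre and Rawat defined popularity for this model. They proved that a maximum cardinality popular matching can be found in $O(mn)$ time, and a matching popular amongst the maximum cardinality matchings in $O(mn^2)$ time, where $n$ and $m$ count vertices and edges. Both algorithms project a stable matching of an instance with $s$ copies of every resident. We give one short proof of both theorems. For every $s$, stability yields an inequality on each edge of a rival matching. The sum of these inequalities bounds both the votes and the size of the rival. No alternating or augmenting paths, characterization of popular matchings, or linear programs are needed.
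\end{abstract}

\section{Introduction}

Suppose that a teaching hospital has six posts, of which at most three may go to surgeons, and at most one of those to a cardiac surgeon. Several such hospitals rank their applicants, and the applicants rank the hospitals. Huang~\cite{Huang} showed that a {\it stable} assignment exists under nested limits of this kind. A stable assignment may, however, fill only half of the posts that could be filled. {\it Popularity} asks for less, namely that no other assignment would win a vote against the chosen one, and so it permits larger assignments.

Formally, an LCSM$^+$ instance is a bipartite graph $G=(\RR\cup\HH,E)$ of residents and hospitals, with $n$ vertices and $m$ edges. Every vertex ranks its neighbours strictly. Every hospital $h$ has a family of sets of its neighbours, called {\it classes}, any two of which are disjoint or nested. Each class $C$ has an upper quota $q(C)$. The set of all neighbours of $h$ is itself a class, the {\it root}, and its quota is the capacity of $h$. If the non-root classes of each hospital partition its neighbours, we have a PCSM$^+$ instance.

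Nasre and Rawat~\cite{NR} introduced a voting rule for this model, in which a hospital has one vote per post. They also constructed, from $G$ and an integer $s$, an instance $G_s$ whose stable matchings project to matchings of $G$. We reprove their main results, with their definitions and for every stable matching of $G_s$:
\begin{itemize}
\item For $s=2$, the projection is a maximum cardinality popular matching. One can be computed in $O(mn)$ time, and in $O(m+n)$ time for PCSM$^+$ (Theorem~\ref{thm:two}).
\item For $s=|\RR|$, the projection has maximum cardinality and is popular amongst the maximum cardinality matchings. One can be computed in $O(mn^2)$ time, and in $O(mn)$ time for PCSM$^+$ (Theorem~\ref{thm:max}).
\end{itemize}

\noindent{\bf The method:}
Let $M$ be the projection and let $N$ be any matching. Weigh each edge of $N$ by the votes of its two ends for $N$ against $M$. We show that the total weight satisfies
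\[
w(N)\le 2(s-1)\,(|M|-|N|).
\]
The margin of $N$ over $M$ is at most $w(N)$, with a further deduction when $N$ is smaller than $M$. This gives all the statements about popularity. On the other hand, if $N$ is large then many of its edges are compared with being unmatched or with a vacant post, so $w(N)$ cannot be very negative. This bounds $|N|$.

\smallskip
\noindent{\bf Related Work:}
Popularity is due to G\"ardenfors~\cite{Gar}. In the one-to-one setting, Huang and Kavitha~\cite{HK} gave the first efficient algorithm for a maximum cardinality popular matching. The use of levels is due to Kavitha~\cite{Kav14}, who proved in that setting that $s$ levels achieve an $s/(s+1)$ fraction of the maximum size, together with popularity against all matchings at least as large. The encoding of levels by dummy vertices comes from Cseh and Kavitha~\cite{CK}. The proof in~\cite{NR} follows this line. It decomposes $M\oplus N$ into alternating paths and cycles and characterizes popularity by forbidden ones. It then uses three lemmas particular to $s=2$ and four particular to $s=|\RR|$.

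Kamiyama~\cite{Kam} and Cs\'aji, Kir\'aly and Yokoi~\cite{CKY} extended the two-level result to matroid constraints. The shortest earlier argument we know that covers laminar classes is \cite[Lemma~12]{CKY}. It also decomposes into paths and cycles, derives five local conditions, counts level changes along each component, and then treats augmenting paths separately. It concerns $s=2$ only. Popularity amongst maximum weight solutions under matroid constraints was obtained by Cs\'aji, Kir\'aly, Takazawa and Yokoi~\cite{CKTY}, through LP duality and further reductions. These models are more general than the one treated here.

Closest to our method are proofs by dual certificates. Brandl and Kavitha~\cite{BK} prove popularity for two levels, without classes, by a dual solution on an auxiliary graph of cloned vertices; a separate lemma excludes larger popular matchings. In the one-to-one setting, the inequality of our Lemma~\ref{lem:edge} is the dual constraint that Kavitha~\cite{Kav20} uses for popular maximum matchings. The idea of bounding votes by differences of levels is therefore not ours. We simplify in three places. The edge inequality is obtained for all $s$ by comparing two thresholds, in place of a list of cases. Its sum retains the term $|M|-|N|$, so that rivals of all sizes are handled at once. Finally, maximum cardinality is read off from the same sum.

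\smallskip
\noindent{\bf Organization:}
Section~\ref{sec:def} recalls the definitions and proves the one fact about classes that the argument needs. Section~\ref{sec:votes} moves the votes onto edges. Section~\ref{sec:main} proves the inequality and deduces both theorems. The appendix verifies the running time of the standard algorithm for stable matchings.

\section{Stability and popularity with laminar classes}
\label{sec:def}

A set $S$ of neighbours of $h$ is {\it feasible} if $|S\cap C|\le q(C)$ for all classes $C$ of $h$. A {\it matching} is a set $M\subseteq E$ that gives each resident $r$ at most one hospital $M(r)$ and each hospital $h$ a feasible set $M(h)$. Let $\RR(M)$ be the set of matched residents, and put $M(r)=\bot$ for the others. Every vertex ranks $\bot$ below all its neighbours. We write $S-x+r$ for $(S\setminus\{x\})\cup\{r\}$, also when $x=\bot$, and $t^+$ for $\max(t,0)$.

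As in~\cite{FK,NR}, an edge $(r,h)\notin M$ {\it blocks} $M$ if
\begin{itemize}
\item $r$ prefers $h$ to $M(r)$, and
\item $h$ prefers $r$ to some $x\in M(h)\cup\{\bot\}$ for which $M(h)-x+r$ is feasible.
\end{itemize}
A matching without blocking edges is {\it stable}.

\subsection{Popularity}

To compare matchings $M$ and $N$, a hospital $h$ pairs residents of $Y=M(h)\setminus N(h)$ with residents of $Y'=N(h)\setminus M(h)$. It visits its classes, each one after all its proper subclasses. At a class $C$ it pairs the best unpaired resident of $Y\cap C$ with the best unpaired resident of $Y'\cap C$, and repeats this until one side runs out.

This is the rule of~\cite{NR}. There it is phrased as repeatedly choosing a most refined class with unpaired residents on both sides, which merely skips the idle visits. Visits to disjoint classes commute, so the pairing does not depend on their order. It is also symmetric in $M$ and $N$.

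For $(r,h)\in N\setminus M$, let $\corr(r)$ be the resident with whom $h$ pairs $r$, or $\bot$ if there is none. For $(r,h)\in N\cap M$, put $\corr(r)=r$. The following properties hold, the second because the root is visited.
\begin{itemize}
\item[($\mathcal{P}_1$)] The map $\corr:\RR(N)\to\RR(M)\cup\{\bot\}$ takes each value in $\RR(M)$ at most once.
\item[($\mathcal{P}_2$)] Exactly $(|N(h)|-|M(h)|)^+$ residents $r\in N(h)$ have $\corr(r)=\bot$.
\end{itemize}

Let $\vote_u(x,y)$ be $1$ if $u$ prefers $x$ to $y$, $-1$ if $u$ prefers $y$ to $x$, and $0$ if $x=y$. The votes of a resident and of a hospital for $N$ against $M$ are
\[
\mathcal{V}_r=\vote_r(N(r),M(r)),\qquad
\mathcal{V}_h=|N(h)|-|M(h)|+\sum_{r\in N(h),\ \corr(r)\ne\bot}\vote_h(r,\corr(r)).
\]
Put $\Delta(N,M)=\sum_r\mathcal{V}_r+\sum_h\mathcal{V}_h$. Since the pairing is symmetric, $\Delta(M,N)=-\Delta(N,M)$.

\begin{definition}
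A matching $M$ is popular if $\Delta(N,M)\le0$ for all matchings $N$. A maximum cardinality matching $M$ is popular amongst maximum cardinality matchings if this holds for all $N$ with $|N|=|M|$.
\end{definition}

\noindent{\bf Example:}
Let $h$ have capacity $3$, preference list $r_1,\dots,r_5$, and one non-root class $\{r_1,r_4\}$ with quota $1$. Take $M(h)=\{r_2,r_4\}$ and $N(h)=\{r_1,r_3,r_5\}$. The small class gives $\corr(r_1)=r_4$. The root then gives $\corr(r_3)=r_2$ and leaves $\corr(r_5)=\bot$. Note that $r_1$ could replace $r_4$ in $M(h)$, but could not replace $r_2$.

\subsection{Exchanging corresponding residents}

The last observation holds in general, as was also noted in~\cite{NR}.

\begin{lemma}
\label{lem:swap}
If $(r,h)\in N\setminus M$, then $M(h)-\corr(r)+r$ is feasible.
\end{lemma}
\begin{proof}
Only a class $C$ that contains $r$ but not $\corr(r)$ gains a resident. At the end of the visit to such a class, $r$ is still unpaired. Hence all of $Y\cap C$ has been paired with residents of $Y'\cap C$ other than $r$. So $|M(h)\cap C|<|N(h)\cap C|\le q(C)$.
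\qed
\end{proof}

\section{Votes as edge weights}
\label{sec:votes}

Let $M$ and $N$ be arbitrary matchings. Give each edge $(r,h)\in N$ the weight
\[
w(r,h)=\vote_r(h,M(r))+\vote_h(r,\corr(r)),
\]
and let $w(N)$ be the total. This number has two simple lower bounds.

\begin{lemma}
\label{lem:count}
We have $w(N)\ge\Delta(N,M)+2(|M|-|N|)^+$ and $w(N)\ge 2|N|-4|M|$.
\end{lemma}
\begin{proof}
A vote against $\bot$ equals $1$. So the definitions and ($\mathcal{P}_2$) give
\[
w(N)-\Delta(N,M)=|\RR(M)\setminus\RR(N)|+\sum_{h\in\HH}(|M(h)|-|N(h)|)^+ .
\]
Each of the two terms on the right is at least $(|M|-|N|)^+$, which proves the first bound.

Next, $w(N)$ is a sum of $2|N|$ votes. At most $|M|$ of the residents' votes, and by ($\mathcal{P}_1$) at most $|M|$ of the hospitals' votes, are against something other than $\bot$. These votes are at least $-1$ and all the others equal $1$. This proves the second bound.
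\qed
\end{proof}

\section{Popular matchings from stable matchings}
\label{sec:main}

\noindent{\bf The graph $G_s$:}
We recall the construction of~\cite{NR}, for an integer $s\ge1$. Each resident $r$ is replaced by copies $r^0,\dots,r^{s-1}$, and dummy hospitals $d_r^0,\dots,d_r^{s-2}$ of capacity $1$ are added.
\begin{itemize}
\item The copy $r^i$ lists $d_r^{i-1}$ first (if $i>0$), then the list of $r$, and $d_r^i$ last (if $i<s-1$).
\item The dummy $d_r^i$ lists $r^i$ first and $r^{i+1}$ second.
\item A hospital $h\in\HH$ prefers $r^i$ to $x^j$ if $i>j$, or if $i=j$ and it prefers $r$ to $x$ in $G$. Each class of $h$ keeps its quota and now consists of all copies of its members.
\end{itemize}
Fix any stable matching $M_s$ of $G_s$, and let
\[
M=\map(M_s)=\{(r,h)\in E:(r^i,h)\in M_s\mbox{ for some }i\}.
\]

\begin{theorem}
\label{thm:main}
For every $s\ge1$, the set $M$ is a matching of $G$, and every matching $N$ of $G$ satisfies
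\begin{align}
\Delta(N,M)&\le 2(s-1)(|M|-|N|)-2(|M|-|N|)^+, \label{eq:votes}\\
s\,|N|&\le (s+1)\,|M|. \label{eq:size}
\end{align}
\end{theorem}

The proof takes two lemmas. The first records what the dummies do.

\begin{lemma}
\label{lem:level}
Each resident $r$ has exactly one copy $r^{\ell(r)}$ that is not matched to a dummy in $M_s$. Every copy $r^i$ with $i<\ell(r)$ is matched to its last choice $d_r^i$. If $r^{\ell(r)}$ is unmatched, then $\ell(r)=s-1$.
\end{lemma}
\begin{proof}
No dummy $d_r^i$ is empty, as it is the first choice of $r^{i+1}$. So the $s-1$ dummies of $r$ take all copies of $r$ but one, say $r^\ell$. The copy $r^0$ has only the dummy $d_r^0$ on its list, and once $d_r^{i-1}$ is taken, only $d_r^i$ is left for $r^i$. Hence $M_s(r^i)=d_r^i$ for all $i<\ell$. If $\ell<s-1$, then $r^\ell$ is the first choice of $d_r^\ell$, and so it cannot be unmatched.
\qed
\end{proof}

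We call $\ell(r)$ the {\it level} of $r$. By the lemma, $M(r)=M_s(r^{\ell(r)})$, and $M_s(h)=\{x^{\ell(x)}:x\in M(h)\}$ for $h\in\HH$. Copies lie in the same classes as their originals, so $M$ is a matching. We put $\ell(\bot)=0$ and read $\bot^0$ as $\bot$.

\begin{lemma}
\label{lem:edge}
For every matching $N$ and every $(r,h)\in N$, we have $w(r,h)\le2\,\big(\ell(\corr(r))-\ell(r)\big)$.
\end{lemma}
\begin{proof}
If $(r,h)\in M$, both sides are $0$. Otherwise let $x=\corr(r)$, $a=\vote_r(h,M(r))$ and $b=\vote_h(r,x)$. As $a,b\in\{1,-1\}$, the two thresholds
\[
i=\ell(r)-\frac{1-a}{2}\ \le\ s-1\qquad\mbox{and}\qquad j=\ell(x)+\frac{1-b}{2}\ \ge\ 0
\]
are integers.
\begin{itemize}
\item Every copy $r^k$ with $k\le i$ prefers $h$ to $M_s(r^k)$. Indeed, either $k<\ell(r)$ and $r^k$ has its last choice $d_r^k$, or $k=\ell(r)$ and $a=1$.
\item The hospital $h$ prefers every copy $r^k$ with $k\ge j$ to $x^{\ell(x)}$. Indeed, either $k>\ell(x)$, or $k=\ell(x)$ and $b=1$. Also, $M_s(h)-x^{\ell(x)}+r^k$ is feasible by Lemma~\ref{lem:swap}.
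\end{itemize}
If $j\le i$, then the copy $r^j$ exists and $(r^j,h)$ blocks $M_s$. Therefore $i+1\le j$, which rearranges to $a+b\le2(\ell(x)-\ell(r))$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Levels are non-negative and $\ell(\bot)=0$, so ($\mathcal{P}_1$) gives
\[
\sum_{r\in\RR(N)}\ell(\corr(r))\ \le\ \sum_{r\in\RR(M)}\ell(r).
\]
The quantity $s-1-\ell(r)$ is non-negative, and by Lemma~\ref{lem:level} it vanishes outside $\RR(M)$. So
\[
\sum_{r\in\RR(N)}(s-1-\ell(r))\ \le\ \sum_{r\in\RR(M)}(s-1-\ell(r)).
\]
Adding these two inequalities and using Lemma~\ref{lem:edge}, we obtain
\[
w(N)\ \le\ 2\sum_{r\in\RR(N)}\big(\ell(\corr(r))-\ell(r)\big)\ \le\ 2(s-1)(|M|-|N|).
\]
The two bounds of Lemma~\ref{lem:count} turn this into \eqref{eq:votes} and \eqref{eq:size} respectively.
\qed
\end{proof}

Since $G_1=G$, the case $s=1$ of \eqref{eq:votes} shows that every stable matching of $G$ is popular.

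The algorithm of~\cite{NR} builds $G_s$, computes a stable matching $M_s$, and returns $\map(M_s)$. Deferred acceptance does this in $O(smn)$ time, and in $O(sm+n)$ time for a PCSM$^+$ instance (Appendix~\ref{app:time}). It remains to choose $s$.

\subsection{Maximum cardinality popular matching}

\begin{theorem}
\label{thm:two}
Let $G$ be an LCSM$^+$ instance. For every stable matching $M_2$ of $G_2$, the matching $M=\map(M_2)$ is popular, and no larger matching is popular. Such a matching can be computed in $O(mn)$ time, and in $O(m+n)$ time for a PCSM$^+$ instance.
\end{theorem}
\begin{proof}
For $s=2$, inequality \eqref{eq:votes} reads $\Delta(N,M)\le2\min(|M|-|N|,0)$. Hence $M$ is popular. If $|N|>|M|$, then $\Delta(M,N)=-\Delta(N,M)>0$, so $N$ is not popular.
\qed
\end{proof}

\subsection{Popular matching amongst maximum cardinality matchings}

\begin{theorem}
\label{thm:max}
Let $G$ be an LCSM$^+$ instance and let $s=|\RR|$. For every stable matching $M_s$ of $G_s$, the matching $M=\map(M_s)$ has maximum cardinality and is popular amongst maximum cardinality matchings. Such a matching can be computed in $O(mn^2)$ time, and in $O(mn)$ time for a PCSM$^+$ instance.
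\end{theorem}
\begin{proof}
If $|N|>|M|$, then \eqref{eq:size} gives $|M|\ge s(|N|-|M|)\ge|\RR|\ge|N|$, a contradiction. If $|N|=|M|$, then \eqref{eq:votes} gives $\Delta(N,M)\le0$.
\qed
\end{proof}

\noindent{\bf Discussion:}
The proof of Theorem~\ref{thm:main} uses the pairing only through ($\mathcal{P}_1$), ($\mathcal{P}_2$) and Lemma~\ref{lem:swap}. Its bounds therefore hold for every pairing with these properties. When the root is the only class, every pairing of $\min(|Y|,|Y'|)$ pairs qualifies, including the adversarial one of~\cite{BK}. The structural characterization of popular matchings in~\cite{NR} is neither used nor reproved here, and we do not treat lower quotas.

\begin{thebibliography}{99}

\bibitem{AIM}
D.~J. Abraham, R.~W. Irving, and D.~F. Manlove.
Two algorithms for the Student-Project Allocation problem.
{\em J. Discrete Algorithms}, 5(1):73--90, 2007.

\bibitem{BK}
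F.~Brandl and T.~Kavitha.
Popular matchings with multiple partners.
In {\em FSTTCS 2017}, LIPIcs 93, 19:1--19:15. arXiv:1609.07531.

\bibitem{CKTY}
G.~Cs\'aji, T.~Kir\'aly, K.~Takazawa, and Y.~Yokoi.
Popular maximum-utility matchings with matroid constraints.
{\em Math. Oper. Res.}, doi:10.1287/moor.2024.0633. arXiv:2407.09798.

\bibitem{CKY}
G.~Cs\'aji, T.~Kir\'aly, and Y.~Yokoi.
Solving the maximum popular matching problem with matroid constraints.
{\em SIAM J. Discrete Math.}, 38(3):2226--2242, 2024. Numbering as in arXiv:2209.02195.

\bibitem{CK}
\'A.~Cseh and T.~Kavitha.
Popular edges and dominant matchings.
In {\em IPCO 2016}, pages 138--151.

\bibitem{FK}
T.~Fleiner and N.~Kamiyama.
A matroid approach to stable matchings with lower quotas.
In {\em SODA 2012}, pages 135--142.

\bibitem{GS}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
{\em Amer. Math. Monthly}, 69:9--15, 1962.

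\bibitem{Gar}
P.~G\"ardenfors.
Match making: assignments based on bilateral preferences.
{\em Behavioral Science}, 20:166--173, 1975.

\bibitem{Huang}
C.-C. Huang.
Classified stable matching.
In {\em SODA 2010}, pages 1235--1253.

\bibitem{HK}
C.-C. Huang and T.~Kavitha.
Popular matchings in the stable marriage problem.
In {\em ICALP 2011}, pages 666--677.

\bibitem{Kam}
N.~Kamiyama.
Popular matchings with two-sided preference lists and matroid constraints.
{\em Theoret. Comput. Sci.}, 809:265--276, 2020.

\bibitem{Kav14}
T.~Kavitha.
A size-popularity tradeoff in the stable marriage problem.
{\em SIAM J. Comput.}, 43(1):52--71, 2014.

\bibitem{Kav20}
T.~Kavitha.
Maximum matchings and popularity.
arXiv:2011.03434, 2020.

\bibitem{NR}
M.~Nasre and A.~Rawat.
Popularity in the generalized Hospital Residents setting.
arXiv:1609.07650, 2016.

\end{thebibliography}

\appendix
\section{Appendix}
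\subsection{Computing a stable matching in $G_s$}
\label{app:time}

For this step,~\cite{NR} cites the variants of deferred acceptance~\cite{GS} given in~\cite{AIM,Huang}. We include the standard argument so that the dependence on $s$ can be checked.

\smallskip
\noindent{\bf Algorithm:}
While some unmatched resident $y$ of $G_s$ has an undeleted edge, match $y$ along its best such edge $(y,h)$. If some class of $h$ now exceeds its quota, let $D$ be the smallest such class, and let $z$ be the worst member of $D$ matched to $h$. Unmatch $z$, and delete the edges from $h$ to $z$ and to all members of $D$ ranked below $z$. Every class that exceeded its quota contains $y$, and hence contains $D$. So feasibility is restored.

\smallskip
\noindent{\bf Stability:}
We claim that after each step, every deleted edge $(x,h)$ has a {\it witness}: a class $C\ni x$ of $h$ that is filled to its quota by residents whom $h$ prefers to $x$. For newly deleted edges, $D$ is a witness.

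Consider an older deleted edge $(x,h)$ with witness $C$. If $y\in C$, then $C$ exceeds its quota, and so $z\in D\subseteq C$. Thus the set of members of $C$ matched to $h$ changes only if some $z\in C$ with $z\ne y$ is unmatched. In that case $C$ and $D$ are nested. The hospital prefers $z$ to $x$, and prefers its remaining residents in $D$ to $z$. Hence the larger of $C$ and $D$ is a witness.

At the end, if $x$ prefers $h$ to its assignment, then $(x,h)$ has been deleted, and its witness shows that it does not block.

\smallskip
\noindent{\bf Running time:}
Discard the isolated vertices of $G$, in $O(n)$ time. Let $K\ge m$ be the sum of the sizes of all classes in $G$. The corresponding sum for $G_s$, dummies included, is $O(sK)$.

For each class keep a counter of its matched members, and a list of its members in order of preference. Each edge is matched and unmatched at most once, so updating the counters and finding the classes $D$ costs $O(sK)$ in total. To find $z$, remove entries from the end of the list of $D$, up to and including the first one matched to $h$. The removed entries correspond to deleted edges and are never needed again. So this also costs $O(sK)$ in total.

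The classes of a hospital that contain a given resident form a chain of distinct sets. Hence $K\le mn$ in general, and $K\le2m$ for a PCSM$^+$ instance. This gives the bounds $O(smn)$ and $O(sm+n)$.

\end{document}
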